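# Telling Outside Alpha from Noise: Minimax Theory without a Basis, Sparsity or a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the factor model of Choi and Yuan (2025), outside alpha is the part of the pricing error orthogonal to firm characteristics. When it changes from month to month, each value is seen once, together with idiosyncratic noise. We ask whether the two can be separated if the outside alphas are unrestricted and each firm-month has its own unknown noise distribution. Our target is the expected outside alpha behind an abnormal return of a given size, which is also the best rule for shrinking abnormal returns one at a time. With $N$ firms, $T$ periods and $L$ characteristics, where $L\lesssim T\lesssim N$, this rule can be learned if and only if $L^2T/N\to\infty$. For noise of smoothness $s\ge4$, the minimax regret on a bounded interval has order

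$$\min\Big\{1,\ \frac{N}{L^2T}+(LT)^{-1+1/(2s)}\Big\}.$$

A closed-form estimator attains this rate with the factors, loadings and inside alpha all unknown. The lower bound holds even if they are known and the noise is sub-Gaussian with known variance.

## 1 Introduction

Conditional factor models use firm characteristics to describe both risk exposures and pricing errors (Kelly, Pruitt and Su, 2019). Zhang (2024) added a pricing error lying outside the span of the characteristics. Choi and Yuan (2025), henceforth CY, let this *outside alpha* vary over time. They estimate its transitory part by thresholding residuals in a chosen basis, and report strong evidence of transitory mispricing in U.S. stocks.

A pricing error that lasts one month looks much like a large idiosyncratic shock. CY distinguish the two by assumption: noise is sub-Gaussian with equal variance across firms, while transitory alphas are sparse and large. Can the data make the distinction without these assumptions?

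The statistical literature gives little reason to expect so. Learning how to shrink many noisy means is the compound decision problem of Robbins (1951). Its usual solutions need a known noise law, an approximately normal one (Chen, Deb and Ignatiadis, 2026), or repeated measurements of each mean (Ignatiadis, Saha, Sun and Muralidharan, 2023). Here there are $NT$ returns, $(N-L)T$ free outside alphas and $NT$ unknown noise distributions.

We show that the orthogonality defining outside alpha is enough, and we determine how much information it carries. There are three contributions.

**Modeling.** We study the *attribution curve*, the expected outside alpha given the abnormal return. It is defined for every path of outside alphas and involves no basis.

**Methodology.** The part of the factor-model residual that the characteristics explain contains no outside alpha. It is an observable projection of the noise. Rescaling it and regressing it nonparametrically on the residual recovers the curve.

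**Theoretical Contributions.** We prove upper and lower bounds that match up to constants. The effective sample size is $L^2T/N$. It grows with the square of the number of characteristics and *falls* with the number of firms. The main lower bound rests on a family of noise distributions in which changing the curve is almost the same as changing how the noise shape depends on characteristics.

Section 2 sets up the problem, Section 3 constructs the estimator and Section 4 states the results. Section 5 discusses the CY application and Section 6 concludes. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|Z\|_{r}=(\mathbb E\|Z\|^r)^{1/r}$. We write $\mathrm i=\sqrt{-1}$, $\varphi$ for the standard normal density, and $\operatorname{avg}$ for $(NT)^{-1}\sum_{i,t}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed quantities $K,s,A,C_0,C_1$ introduced below, and on the function $\psi$ where one appears.

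## 2 Modeling the Split between Mispricing and Noise

### 2.1 The CY Model and Its Limitations

Equation (3.1) of CY, with time subscripts aligned, is

$$R_t=\alpha_t+X_t(\eta+\Gamma f_t)+E_t,\qquad X_t^\top\alpha_t=0,\qquad t=1,\dots,T. \tag{2.1}$$

Here $X_t$ is the observed $N\times L$ matrix of characteristics, $\alpha_t$ is the outside alpha, and $E_t=(\epsilon_{1t},\dots,\epsilon_{Nt})^\top$ is noise. The vector $\eta$ determines the inside alpha, $\Gamma$ is $L\times K$, and $f_t$ is the shifted factor that CY denote by $\breve f_{t+1}$. The number $K<L$ is fixed and known. We condition on the paths of $X_t$, $f_t$ and $\alpha_t$.

Let $P_t$ be the projection on the columns of $X_t$, and let $M_t=I_N-P_t$. CY write $\alpha_t=B_t^o(\zeta+\xi_t)$, where $B_t^o$ is a basis of the range of $M_t$ and $\xi_t$ is sparse. Their estimated coordinates $\tilde\delta_{o,t}$ are functions of $M_tR_t$.

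Those coordinates cannot separate alpha from noise. If $a_t$ is a vector of independent, centered firm-level jumps, then

$$M_t(M_ta_t+E_t)=M_t(a_t+E_t).$$

The left side comes from a market with outside alpha $M_ta_t$. The right side comes from a market with no outside alpha and heavier-tailed noise. Any separation must therefore use $P_tR_t$.

### 2.2 The Attribution Curve

Call $W_{it}=\alpha_{it}+\epsilon_{it}$ the abnormal return. Let $(\alpha,\epsilon,W)$ denote these variables at a uniformly drawn pair $(i,t)$, and define

$$g(y)=\mathbb E[\alpha\mid W=y].$$

If $g(y)=0$, abnormal returns of size $y$ are noise on average. If $g(y)=y$, they are mispricing on average.

A rule $\psi$ that estimates each $\alpha_{it}$ by $\psi(W_{it})$ has average risk

$$\mathbb E(\psi(W)-\alpha)^2=\mathbb E(\psi(W)-W)^2+2\vartheta(\psi)-\mathbb E\epsilon^2,\qquad \vartheta(\psi)=\mathbb E[\epsilon\,\psi(W)].$$

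Comparing rules thus requires the covariance penalty $\vartheta(\psi)$ of Efron (2004). The risk is minimized by $g$. When $W$ has density $p$, the excess risk incurred on $[-A,A]$ is

$$\operatorname{Reg}_A(\psi)=\int_{-A}^A(\psi-g)^2\,p .$$

We call this the regret. For a rule learned from data, it is the excess risk on a fresh draw of the noise.

### 2.3 Comparison with Earlier Work

Our estimator combines two known ideas.

The first is the leave-out prediction of Kline, Saggio and Sølvsten (2020), who estimate quadratic forms under arbitrary heteroskedasticity; see also Chen (2026). Their asymptotic theory keeps leverages away from one. Viewed as a regression with free outside alphas, (2.1) has leverages $1-O(L/N)$. Moreover, second moments do not determine $g$.

The second is that regressing one replicate on another gives the posterior mean. This goes back to Krutchkoff (1967) and is developed by Ignatiadis et al. (2023). Our model supplies no replicates. The substitutes we construct are strongly dependent and have variance of order $N/L$.

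Dependence between signal coordinates is also known to identify latent distributions under unknown noise (Bonhomme and Robin, 2010; Gassiat, Le Corff and Lehéricy, 2022). Those results use identically distributed copies of a vector of fixed dimension. Here no distribution need ever repeat. To our knowledge, neither the threshold nor the rate in Section 4 has appeared before.

## 3 Estimation

### 3.1 Model Transformation and Motivation

Suppose for the moment that $\eta$ and $\Gamma$ are known. Let $H_t^0$ project on the columns of $X_t\Gamma$, and put $\Pi_t^0=P_t-H_t^0$. Then

$$\Pi_t^0(R_t-X_t\eta)=\Pi_t^0E_t$$

is observed, whatever the outside alphas and factors are. Its $i$th entry is $\Pi^0_{t,ii}\epsilon_{it}$ plus a centered variable independent of $W_{it}$. Hence

$$\mathbb E\big[(\Pi_t^0E_t)_i/\Pi^0_{t,ii}\ \big|\ W_{it}\big]=\epsilon_{it}.$$

A pooled regression of this ratio on $W_{it}$ therefore targets $y-g(y)$.

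Each ratio has variance of order $N/L$, and the $NT$ ratios are functions of only $(L-K)T$ noise coordinates. This suggests a squared error of $(N/L)/(LT)$. One might hope to improve on it by exploiting the dependence between the ratios. Theorem 4.3 shows that this is impossible in the worst case.

### 3.2 Estimation Procedure

We use the spectral estimator of CY, cross-fitted over time, and replace $\Pi^0_{t,ii}$ by the observed $P_{t,ii}$. Let $q(y)=p(y)\,\mathbb E[\epsilon\mid W=y]$, so that $g(y)=y-q(y)/p(y)$. The Fourier transforms of $p$ and $q$ are $\kappa_0$ and $\kappa_1$, where

$$\kappa_k(\omega)=\mathbb E[\epsilon^ke^{\mathrm i\omega W}].$$

**Algorithm 1.** The constants $s$ and $C_1$ are those of Assumption 4.4.

1. Compute $\ddot R_t=(X_t^\top X_t)^{-1}X_t^\top R_t$. On the odd dates, let $\hat\mu$ be its sample mean, and let $\hat\Gamma$ contain the $K$ leading orthonormal eigenvectors of its sample covariance.

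2. For each even date, let $H_t$ project on the columns of $X_t\hat\Gamma$, and set
$$Y_t=(I_N-H_t)(R_t-X_t\hat\mu),\qquad V_t=P_tY_t .$$
Repeat Steps 1 and 2 with odd and even dates exchanged.

3. Compute
$$\hat\kappa_k(\omega)=\operatorname{avg}\Big(\frac{V_{it}}{P_{t,ii}}\Big)^{k}e^{\mathrm i\omega Y_{it}}\quad(k=0,1),\qquad \hat\vartheta(\psi)=\operatorname{avg}\frac{V_{it}}{P_{t,ii}}\,\psi(Y_{it}).$$

4. Put $m=(LT)^{1/(2s)}$. Let $\hat p$ and $\hat q$ be the inverse Fourier transforms of $\hat\kappa_0$ and $\hat\kappa_1$ restricted to $[-m,m]$. Output
$$\hat g(y)=y-\frac{\hat q(y)}{\max\{\hat p(y),\,1/C_1\}} .$$

Step 4 is a kernel regression with kernel $\sin(mx)/(\pi x)$.

## 4 Minimax Theory

### 4.1 Setup and Regularity Conditions

Fix constants $C_0,C_1,A\ge1$.

**Assumption 4.1 (Characteristics).** The eigenvalues of $X_t^\top X_t/N$ lie in $[1/C_0,C_0]$, and

$$\frac{L}{C_0N}\le P_{t,ii}\le\min\Big\{\frac{C_0L}{N},\frac12\Big\}\qquad\text{for all }i,t.$$

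**Assumption 4.2 (Factors).** With the normalization $\Gamma^\top\Gamma=I_K$, we have $T^{-1}\sum_t\|f_t\|^2\le C_0$. The sample covariances of $f_t$ over the odd dates and over the even dates have smallest eigenvalue at least $1/C_0$.

**Assumption 4.3 (Dimensions).** $L\le C_0T$ and $T\le C_0N$.

**Assumption 4.4 (Noise).** The $\epsilon_{it}$ are independent and centered, with $\mathbb E\epsilon_{it}^8\le C_1$. For $k=0,1,2$ and all real $\omega$,

$$\big|\mathbb E[\epsilon_{it}^ke^{\mathrm i\omega\epsilon_{it}}]\big|\le C_1\rho(\omega),\qquad\rho(\omega)=(1+|\omega|)^{-s}.$$

For $s=0$ the last condition follows from the moment bound. For $s\ge4$ it gives each noise variable a smooth density. The variance and shape of the noise may depend on the firm, the date, the characteristics and $\alpha_{it}$. Unlike CY, we require independence over time.

Let $\mathcal M_s$ consist of all outside alphas with $X_t^\top\alpha_t=0$, paired with all noise laws satisfying Assumption 4.4. For $s\ge4$, let $\mathcal M_s(A)$ be the subset on which $p\ge1/C_1$ on $[-A,A]$, and put

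$$r_{NLT}=\frac{N}{L^2T}+(LT)^{-1+1/(2s)} .$$

Call a real function $\psi$ *regular* if $\psi(y)=\int e^{\mathrm i\omega y}\,\nu(d\omega)$ for a complex measure $\nu$ with $\int(1+\omega^2)\,d|\nu|<\infty$. Compactly supported $C^3$ functions are regular.

### 4.2 Rates of Convergence

The first result needs no smoothness of the noise.

**Theorem 4.1 (Covariance Penalties).** *Under Assumptions 4.1–4.3, for every regular $\psi$ and uniformly over $\mathcal M_0$,*

$$\mathbb E\big(\hat\vartheta(\psi)-\vartheta(\psi)\big)^2\lesssim\frac N{L^2T}.$$

Thus the risks of two regular rules can be compared with no model for the noise. With smoothness, the best rule can be estimated.

**Theorem 4.2 (Attribution Curve).** *Under Assumptions 4.1–4.3, for $s\ge4$ and uniformly over $\mathcal M_s(A)$,*

$$\mathbb E\operatorname{Reg}_A(\hat g)\lesssim r_{NLT}.$$

Both rates are optimal, already over a much smaller class. Let $\mathcal G$ consist of the members of $\mathcal M_s(A)$ for which $\operatorname{avg}\alpha_{it}^2\le2$ and every $\epsilon_{it}$ has variance one and a density between $\varphi/2$ and $3\varphi/2$. Such noise satisfies the noise assumption of CY.

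**Theorem 4.3 (Lower Bounds).** *Let $s\ge4$, and let $C_1$ be large enough in terms of $s$ and $A$. Fix any characteristics satisfying Assumption 4.1, and let $\eta$, $\Gamma$ and all $f_t$ be known. There is a constant $C$ such that the following hold for $LT\ge C$.*

*(a) Every estimator $\tilde g$ satisfies*

$$\sup_{\mathcal G}\mathbb E\operatorname{Reg}_A(\tilde g)\gtrsim\min\{1,r_{NLT}\}.$$

*(b) If $\psi$ is regular and nonconstant and $N/L\ge C$, with $C$ now depending also on $\psi$, then every estimator $\tilde\vartheta$ satisfies*

$$\sup_{\mathcal G}\mathbb E\big(\tilde\vartheta-\vartheta(\psi)\big)^2\gtrsim\min\Big\{1,\frac N{L^2T}\Big\}.$$

The zero rule has bounded regret over $\mathcal M_s(A)$. Under the conditions of Theorems 4.2 and 4.3, the minimax regret is therefore of exact order $\min\{1,r_{NLT}\}$. The first term of $r_{NLT}$ dominates unless $(LT)^{1/(2s)}>N/L$. When $L$ is small relative to $N$ in this sense, the whole curve costs no more than one of its moments.

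The threshold for consistency extends to the whole line, with no lower bound on $p$.

**Corollary 4.4 (Threshold).** *Let $s\ge4$ and let $C_1$ be large enough. Consider panels satisfying Assumptions 4.1–4.3 with $T\to\infty$. Some estimator has $\mathbb E\operatorname{Reg}_\infty\to0$ uniformly over the members of $\mathcal M_s$ with $\operatorname{avg}\alpha_{it}^2\le C_1$ if and only if*

$$L^2T/N\to\infty .$$

## 5 Implications for U.S. Stock Data

The CY panel has $N=973$, $T=240$ and $L=37$. It contains 233,520 returns, while $L^2T/N\approx338$. Our constants are not explicit, so this figure indicates only an order of magnitude. We have not applied the estimator to these data.

By Section 2.1, large outside coordinates can come from transitory mispricing or from heavy-tailed noise. The attribution curve distinguishes these readings, since the second implies $g\equiv0$. This use of the curve takes model (2.1) as given. For example, an omitted factor with loadings orthogonal to the characteristics would count as outside alpha.

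## 6 Concluding Remarks

Orthogonality to characteristics does more than normalize outside alpha. It reveals a projection of the noise, which suffices to learn the attribution curve exactly when $L\gg\sqrt{N/T}$.

The curve is optimal among rules that treat abnormal returns one at a time. If persistence or sparsity is known to hold, methods that use it can do better. Our lower bounds use noise whose shape varies across firms, and we do not know the rate when all firms share one unknown noise law. We also leave open the case $T\gg N$ and adaptation to $s$.

# APPENDIX

## A Proofs

### A.1 Proof of Main Results

The upper bounds use Lemmas A.1–A.3, which are proved in Section A.2. Write

$$\varrho(\omega)=(1+\omega^2)\rho(\omega),\qquad \mathcal V(\omega)=N\rho(\omega)^2+L\{1+\omega^2\rho(\omega)+\omega^4/N\}.$$

#### A.1.1 Proof of Theorem 4.1

Condition on the odd dates, and let $t$ be even. Put

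$$b_t=(I_N-H_t)X_t(\eta+\Gamma f_t-\hat\mu),\qquad\Pi_t=P_t-H_t .$$

The range of $H_t$ lies in that of $P_t$. So $\Pi_t$ is a projection, $P_tb_t=b_t$, and

$$Y_t=\alpha_t+b_t+(I_N-H_t)E_t,\qquad V_t=b_t+\Pi_tE_t. \tag{A.1}$$

Let $S_{k,t}=N^{-1}\sum_i(V_{it}/P_{t,ii})^ke^{\mathrm i\omega Y_{it}}$. These variables are conditionally independent over even $t$.

We have $\sum_j\Pi_{t,ij}^2\le P_{t,ii}$ and $|b_{it}|\le P_{t,ii}^{1/2}\|b_t\|$. Hence Lemma A.2 applies with $D_i=L/N$, and also with $D_i=LV_{it}/\{NP_{t,ii}(1+\|b_t\|)\}$. The conditional variance of $S_{k,t}$ is therefore $O\big((1+\|b_t\|^2)\mathcal V/L^2\big)$ for $k=0,1$.

By Lemma A.3, the conditional mean of $S_{k,t}$ is

$$\frac1N\sum_i\mathbb E[\epsilon_{it}^ke^{\mathrm i\omega W_{it}}]+d_{k,t}^\top b_t+O\big(\varrho\,(1+\|b_t\|^2)/L\big),$$

where $d_{k,t}$ is nonrandom and $\|d_{k,t}\|\lesssim\varrho\sqrt N/L$.

Sum over even $t$, divide by $T$ and apply Lemma A.1. The conditional variance contributes $O(\mathcal V/(L^2T))$ to the mean squared error. The linear term contributes $O(\varrho^2N/(L^2T))$. The remainder contributes $O(\varrho^2/L^2)$, which is of no larger order because $T\lesssim N$. The odd dates are treated in the same way, so

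$$\mathbb E|\hat\kappa_k(\omega)-\kappa_k(\omega)|^2\lesssim\frac{\mathcal V(\omega)+N\varrho(\omega)^2}{L^2T},\qquad k=0,1. \tag{A.2}$$

For $s=0$ the right side is $O\big((1+\omega^2)^2N/(L^2T)\big)$. Since $\hat\vartheta(\psi)-\vartheta(\psi)=\int(\hat\kappa_1-\kappa_1)\,d\nu$, Minkowski's inequality completes the proof. ∎

#### A.1.2 Proof of Theorem 4.2

For $s\ge4$, the functions $\varrho^2$ and $\omega^2\rho$ are integrable. Also $LT\lesssim N^2$ gives $m^4\lesssim N$. The integral of (A.2) over $[-m,m]$ is therefore $O\big((N+Lm)/(L^2T)\big)$.

Outside this interval, $\int_{|\omega|>m}|\kappa_k|^2\lesssim m^{1-2s}=m/(LT)$. By Plancherel's identity, uniformly over $\mathcal M_s$,

$$\mathbb E\int_{\mathbb R}\{(\hat p-p)^2+(\hat q-q)^2\}\lesssim r_{NLT}. \tag{A.3}$$

Both $p$ and $q$ are bounded, since $\rho$ is integrable. Where $p\ge1/C_1$, it follows that $|\hat g-g|\lesssim|\hat q-q|+|\hat p-p|$. The theorem follows from (A.3). ∎

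#### A.1.3 Proof of Theorem 4.3

The data are equivalent to $(W_{it})$. We use two standard bounds (Tsybakov, 2009, Chapter 2).

- *Le Cam.* If two laws are within total variation $1/2$, any estimator of a Hilbert-space parameter has mean squared error, under one of them, at least one eighth of the squared distance between the two parameter values.
- *Assouad.* If laws indexed by $\{0,1\}^m$ are within total variation $1/2$ at all neighboring vertices, any estimator of the vertex has worst-case expected Hamming error at least $m/4$.

**Step 1: two families of priors.** Put $\tau^2=N/L$. Draw

$$\alpha_t\sim\mathcal N(0,M_t),\qquad v_t\sim\mathcal N(0,\tau^2P_t),$$

independently of each other and over $t$. Then $X_t^\top\alpha_t=0$. Given these vectors, let the $W_{it}$ be independent with densities

$$F_{it}(y)=\varphi(y-\alpha_{it})+z_{it}\,u(y).$$

Fix $u_0\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$. For $l\ge1$ set $u_l(y)=(\pi l)^{-3}\{u_0(y)\cos\pi ly\}'''$, which equals $\sin\pi ly$ on $[-1,1]$. Let $c_0>0$ be a small constant.

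*Family I.* For $\theta\in[0,1]$, take

$$z_{it}=e^{3\theta^2/2-\alpha_{it}^2}\sin(3\theta\alpha_{it}-v_{it}),\qquad u=c_0u_*,$$

where $u_*$ is the third derivative of a fixed function in $C_c^\infty$. For part (a), take $u_*=u_1$.

*Family II.* Let $m=\lceil(LT)^{1/(2s)}\rceil$. For $\theta\in[0,1]^m$, take

$$z_{it}=(1+2M_{t,ii})\,\alpha_{it}e^{-\alpha_{it}^2},\qquad u=c_0m^{-s}\sum_{l=1}^m\theta_l\,u_{m+l}.$$

**Step 2: membership in $\mathcal G$.** In both families, $u$ has fixed compact support, $\sup|u|\lesssim c_0$, and $\int y^ku(y)\,dy=0$ for $k=0,1,2$. On the support of $u$,

$$|z|+|\partial_\alpha z|+|\partial_vz|\lesssim(1+\alpha^2)e^{-\alpha^2}\lesssim\varphi(y-\alpha). \tag{A.4}$$

For small $c_0$, the noise density $\varphi(x)+z\,u(x+\alpha)$ therefore lies between $\varphi/2$ and $3\varphi/2$. It has mean zero and variance one.

Since $(1+\alpha^2)|z|$ is bounded, the Fourier condition in Assumption 4.4 follows from

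$$\Big|\int y^ku(y)e^{\mathrm i\omega y}dy\Big|\lesssim c_0\rho(\omega),\qquad k=0,1,2. \tag{A.5}$$

This is immediate in Family I. In Family II, the transform of $y^ku_l$ is $O\big((1+||\omega|-\pi l|)^{-s-2}\big)$. For $l\le2m$ we have $1+|\omega|\lesssim m(1+||\omega|-\pi l|)$. Summing over $l$ gives (A.5).

Let $\mathcal E=\{\operatorname{avg}\alpha_{it}^2\le2\}$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le2/(NT)$. On $\mathcal E$, at least half of the $|\alpha_{it}|$ are at most 2, so $p\ge\varphi(A+2)/4$ on $[-A,A]$. For large $C_1$, the drawn model thus belongs to $\mathcal G$ on $\mathcal E$.

**Step 3: information in one period.** We bound the Fisher information of a marginal density by integrating by parts in the hidden variables. The general device is familiar from Ball, Barthe and Naor (2003).

Drop $t$. Let $\Phi=\prod_iF_i(y_i)$, and let $\mathbf p_\theta(y)=\mathbb E_{\alpha,v}\Phi$ be the marginal density of the data. For fixed $y$, the function $\Phi$ and its derivatives in $(\alpha,v,\theta)$ are bounded. We may therefore differentiate under the expectation and use the Gaussian identities

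$$\mathbb E_{\alpha,v}[\alpha_jG]=\sum_iM_{ij}\,\mathbb E_{\alpha,v}\partial_{\alpha_i}G,\qquad \mathbb E_{\alpha,v}[v_iG]=\tau^2\sum_jP_{ij}\,\mathbb E_{\alpha,v}\partial_{v_j}G. \tag{A.6}$$

If $\partial_\theta\mathbf p_\theta=\mathbb E_{\alpha,v}[\Phi\,\mathcal S]$ for some $\mathcal S(\alpha,v,y)$, then Cauchy–Schwarz bounds the information $\int(\partial_\theta\mathbf p_\theta)^2/\mathbf p_\theta$ by $\mathbb E\mathcal S^2$, taken under the joint law.

Put $\ell_i=\partial_{\alpha_i}F_i/F_i$. Given $(\alpha,v)$, the $\ell_i$ are independent and centered. Their variances are bounded by (A.4).

*Family I.* Direct differentiation shows that

$$\partial_\theta z=(\partial_\alpha-\alpha)\,\partial_vz .$$

Applying the two identities in (A.6) in turn gives

$$\partial_\theta\mathbf p_\theta=\sum_j\mathbb E_{\alpha,v}\big[(\partial_{\alpha_j}-\alpha_j)\partial_{v_j}\Phi\big]=\sum_{i,j}P_{ij}\,\mathbb E_{\alpha,v}\big[\partial_{\alpha_i}\partial_{v_j}\Phi\big]=\tau^{-2}\,\mathbb E_{\alpha,v}\Big[\Phi\sum_iv_i\ell_i\Big].$$

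The information is thus at most a constant times

$$\tau^{-4}\,\mathbb E\|v\|^2=L/\tau^2=L^2/N. \tag{A.7}$$

*Family II.* Fix $l$, and put $\beta_j=-c_0m^{-s}e^{-\alpha_j^2}u_{m+l}(y_j)/F_j(y_j)$. Then $|\beta_j|\lesssim c_0m^{-s}$, and $\beta_j$ is centered given $\alpha$. The definition of $z_j$ and the first identity in (A.6) give

$$\partial_{\theta_l}\mathbf p_\theta=\sum_j\mathbb E_{\alpha}\big[(M_{jj}\partial_{\alpha_j}-\alpha_j)(\Phi\beta_j)\big]=\mathbb E_{\alpha}\Big[\Phi\sum_{i\ne j}P_{ij}\ell_i\beta_j\Big].$$

Given $\alpha$, terms belonging to different unordered pairs $\{i,j\}$ are orthogonal. The information for $\theta_l$ is thus at most a constant times

$$c_0^2m^{-2s}\sum_{i,j}P_{ij}^2=c_0^2m^{-2s}L. \tag{A.8}$$

Along a parameter segment of length $\lambda$, the squared Hellinger distance $\int(\sqrt{\mathbf p}-\sqrt{\mathbf p'})^2$ is at most $\lambda^2/4$ times the largest information on the segment. Squared Hellinger distance is subadditive over independent periods and dominates squared total variation.

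By (A.7), the full-sample laws in Family I at $0$ and at

$$\theta_*=c\min\big\{1,\sqrt{N/(L^2T)}\big\}$$

are within total variation $1/2$ for a small constant $c$. By (A.8), the same holds for neighboring vertices in Family II when $c_0$ is small.

**Step 4: reduction to nonrandom targets.** We have $g=n/p$, where $p=\operatorname{avg}F_{it}$ and $n=\operatorname{avg}\alpha_{it}F_{it}$. For $|y|\le A$, the summands have bounded derivatives in $(\alpha_{it},v_{it})$. The prior covariance has norm at most $\tau^2$. By the Gaussian Poincaré inequality, $p(y)$ and $n(y)$ have prior variance $O(\tau^2/(NT))=O(1/(LT))$.

By symmetry $\mathbb Ez_{it}=0$. Hence $\bar p=\mathbb Ep$ does not depend on $\theta$, and $\bar p\asymp1$ on $[-A,A]$. Define

$$g_\theta=\frac{\mathbb En}{\bar p}=\frac{n_0+\gamma\,u}{\bar p},\qquad\gamma=\operatorname{avg}\mathbb E[\alpha_{it}z_{it}],$$

where $n_0(y)=\operatorname{avg}\mathbb E[\alpha_{it}\varphi(y-\alpha_{it})]$ does not depend on $\theta$. The $g_\theta$ are uniformly bounded on $[-A,A]$. On $\mathcal E$ they satisfy $|g-g_\theta|\lesssim|n-\mathbb En|+|p-\bar p|$ there.

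Let $\mathcal R$ be the worst-case expected regret of $\tilde g$ over $\mathcal G$. Let $g^\dagger$ be $\tilde g$ clipped at a common bound for the $|g_\theta|$. Treating $\mathcal E$ and $\mathcal E^c$ separately gives

$$\mathbb E_\theta\int_{-1}^1(g^\dagger-g_\theta)^2\lesssim\mathcal R+\frac1{LT}\qquad\text{for every }\theta. \tag{A.9}$$

**Step 5: separation.** In Family I, put $\varsigma^2=M_{ii}/(1+2M_{ii})\in[1/4,1/3]$. A Gaussian integral gives

$$\mathbb E[\alpha_iz_i]=3\theta\,\varsigma^3M_{ii}^{-1/2}\exp\Big(\frac{3\theta^2-9\theta^2\varsigma^2-\tau^2P_{ii}}2\Big).$$

Since $\tau^2P_{ii}\le C_0$, we get $\gamma\asymp\theta$. Le Cam's bound and (A.9) yield

$$\mathcal R+\frac1{LT}\gtrsim\min\Big\{1,\frac N{L^2T}\Big\}. \tag{A.10}$$

In Family II, $\gamma\asymp1$ does not depend on $\theta$. Orthogonality of the sines gives $\int_{-1}^1(g_\theta-g_{\theta'})^2\gtrsim m^{-2s}\|\theta-\theta'\|^2$. Apply Assouad's bound to the vertex whose $g_\theta$ is nearest to $g^\dagger$. With (A.9), this yields

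$$\mathcal R+\frac1{LT}\gtrsim m^{1-2s}\asymp(LT)^{-1+1/(2s)}. \tag{A.11}$$

For large $LT$, the right side of (A.11) absorbs $1/(LT)$. Adding (A.10) and (A.11) proves (a).

For (b), choose $u_*$ with $\int\psi u_*\ne0$. This is possible, since otherwise $\psi'''=0$ as a distribution and the bounded function $\psi$ is constant. In Family I,

$$\vartheta(\psi)=\operatorname{avg}\Big\{\int x\,\psi(x+\alpha_{it})\varphi(x)\,dx+z_{it}\int(y-\alpha_{it})\psi(y)u(y)\,dy\Big\}.$$

The summands again have bounded derivatives, so the prior variance is $O(1/(LT))$. The prior mean is a constant minus $\gamma\int\psi u$. The argument above gives (A.10) with $\mathcal R$ now the worst-case mean squared error of $\tilde\vartheta$. The term $1/(LT)$ is absorbed when $LT$ and $N/L$ are large. ∎

#### A.1.4 Proof of Corollary 4.4

Necessity follows from Theorem 4.3(a) with $A=1$.

For sufficiency, $L^2T/N\to\infty$ implies $LT\to\infty$, so $r=r_{NLT}\to0$. Put $\bar\epsilon=q/p$ where $p>0$. Let $\hat\epsilon$ be $\hat q/\hat p$ clipped to $[-B,B]$, with $\hat\epsilon=0$ where $\hat p\le0$. We estimate $g(y)$ by $y-\hat\epsilon(y)$.

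Where $|\bar\epsilon|\le B$, considering the cases $\hat p\ge p/2$ and $\hat p<p/2$ gives

$$|\hat\epsilon-\bar\epsilon|\,p\le2|\hat q-q|+4B|\hat p-p| .$$

Jensen's inequality gives $\int\bar\epsilon^{\,8}p\le C_1$, and Chebyshev's gives $\mathbb P(|W|>B')\lesssim B'^{-2}$. Using (A.3) on $[-B',B']$, we obtain for $B,B'\ge1$

$$\mathbb E\int(\hat\epsilon-\bar\epsilon)^2p\lesssim B^2\big(\sqrt{B'r}+B'^{-2}\big)+B^{-6}.$$

With $B=r^{-1/20}$ and $B'=r^{-1/5}$, the right side is $O(r^{3/10})$. ∎

### A.2 Auxiliary Lemmas

We use the Marcinkiewicz–Zygmund inequality in the following form. For independent centered vectors $Z_j$ in a Euclidean space and $2\le r\le8$,

$$\Big\|\sum_jZ_j\Big\|_r^2\le C\sum_j\|Z_j\|_r^2, \tag{A.12}$$

where $C$ is universal. It applies to matrices with the Frobenius norm.

**Lemma A.1.** *Under Assumptions 4.1–4.4, for any nonrandom $d_t\in\mathbb C^N$ with $\|d_t\|\le1$,*

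$$\mathbb E\Big(\frac1T\sum_{t\text{ even}}\|b_t\|^2\Big)^2\lesssim1,\qquad \mathbb E\Big|\frac1T\sum_{t\text{ even}}d_t^\top b_t\Big|^2\lesssim\frac1T .$$

**Proof.** Let $\langle\cdot\rangle$ denote the average over odd dates. Put

$$\ddot E_t=(X_t^\top X_t)^{-1}X_t^\top E_t,\qquad\bar E=\langle\ddot E_t\rangle,\qquad f_t^d=f_t-\langle f_t\rangle,$$

and let $\Sigma_f=\langle f_t^df_t^{d\top}\rangle$ and $Z=\langle\ddot E_tf_t^{d\top}\rangle$. The sample covariance in Algorithm 1 is $\hat\Sigma=\Gamma\Sigma_f\Gamma^\top+\Xi$, where

$$\Xi=Z\Gamma^\top+\Gamma Z^\top+\langle\ddot E_t\ddot E_t^\top\rangle-\bar E\bar E^\top .$$

By (A.12), $\|\ddot E_t\|_8\lesssim\sqrt{L/N}$, and $\|x^\top\ddot E_t\|_8\lesssim N^{-1/2}$ for every fixed unit vector $x$. Applying (A.12) over time gives $\|Z\|_8+\|\bar E\|_8\lesssim\sqrt{L/(NT)}$. The mean of $\langle\ddot E_t\ddot E_t^\top\rangle$ has norm $O(1/N)$, and its centered part is $O(L/(N\sqrt T))$ in $\|\cdot\|_4$.

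Put $\delta=\|\Xi\|+\|\bar E\|$. By Assumption 4.3, for fixed unit vectors $x$ and $y$,

$$\mathbb E\delta^4\lesssim N^{-2},\qquad\|x^\top\Xi y\|_2+\|x^\top\bar E\|_2\lesssim(NT)^{-1/2}+N^{-1}\lesssim(NT)^{-1/2}. \tag{A.13}$$

Let $J=I_L-\hat\Gamma\hat\Gamma^\top$. It commutes with $\hat\Sigma$, and Weyl's inequality gives $\|J\hat\Sigma\|\le\|\Xi\|$. The identity $J\Gamma\Sigma_f=J\hat\Sigma J\Gamma-J\Xi\Gamma$ shows first that $\|J\Gamma\|\lesssim\delta$, and then that

$$J\Gamma=-J\Xi\Gamma\Sigma_f^{-1}+O(\delta^2).$$

Now $b_t=(I_N-H_t)X_t(\Gamma f_t^d-\bar E)$ and $(I_N-H_t)X_t=(I_N-H_t)X_tJ$. Hence $\|b_t\|\lesssim\sqrt N\delta(1+\|f_t^d\|)$. With (A.13), this proves the first claim.

The projections $H_t$ and $H_t^0$ have equal rank, so $\|H_t-H_t^0\|=\|(I_N-H_t)H_t^0\|\lesssim\|J\Gamma\|\lesssim\delta$. Therefore

$$b_t=-(I_N-H_t^0)X_t\big(\Xi\Gamma\Sigma_f^{-1}f_t^d+\bar E\big)+O\big(\sqrt N\delta^2(1+\|f_t^d\|)\big).$$

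It follows that

$$\frac1T\sum_{t\text{ even}}d_t^\top b_t=\sum_{k=1}^Kx_k^\top\Xi y_k+x_0^\top\bar E+O(\sqrt N\delta^2),$$

with nonrandom vectors satisfying $\|x_k\|\lesssim\sqrt N$ and $\|y_k\|\lesssim1$. By (A.13), the second moment is $O(1/T+1/N)=O(1/T)$. ∎

The next two lemmas concern a single period, and we drop $t$.

**Lemma A.2.** *Let $E=(\epsilon_i)$ satisfy Assumption 4.4, and put $h=L/N\le1$. Fix $a\in\mathbb R^N$ and an orthogonal projection $H$ of rank $K$. Let $D=\Lambda E+\lambda$, where $\Lambda$ and $\lambda$ are nonrandom, $\|\Lambda\|\lesssim1$, and $\lambda_i^2+\sum_j\Lambda_{ij}^2\lesssim h$ for all $i$. Then*

$$\operatorname{Var}\Big(\sum_iD_i\,e^{\mathrm i\omega\{a_i+\epsilon_i-(HE)_i\}}\Big)\lesssim\mathcal V(\omega).$$

**Proof.** Put $e_i=e^{\mathrm i\omega(a_i+\epsilon_i)}$ and $G(c)=\sum_ic_iD_ie_i$ for nonrandom $c$. Decompose

$$G(c)=\sum_ic_i(\Lambda_{ii}\epsilon_i+\lambda_i)e_i+\sum_{i\ne j}c_i\Lambda_{ij}\epsilon_j(e_i-\mathbb Ee_i)+\sum_j\epsilon_j\sum_{i\ne j}c_i\Lambda_{ij}\mathbb Ee_i .$$

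The first sum has independent terms. In the second, different unordered pairs are orthogonal. Both have variance $O(h\|c\|^2)$. The third has variance $O(\rho^2\|c\|^2)$, because $|\mathbb Ee_i|\lesssim\rho$ and $\|\Lambda-\operatorname{diag}\Lambda\|\lesssim1$. Only the first sum has a nonzero mean. Thus

$$\operatorname{Var}G(c)\lesssim(h+\rho^2)\|c\|^2,\qquad|\mathbb EG(c)|\lesssim\sqrt h\,\rho\sum_i|c_i|\le\sqrt L\,\rho\,\|c\|. \tag{A.14}$$

Write $H=\sum_{k\le K}o_ko_k^\top$ with orthonormal $o_k$. By Taylor's formula, the sum in the lemma equals

$$G(\mathbf 1)-\mathrm i\omega\sum_k(o_k^\top E)\,G(o_k)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\frac{\omega^2}2\sum_i|D_i|(HE)_i^2 .$$

The first term has variance $O(L+N\rho^2)$.

By (A.12), $\|D_i\|_6\lesssim\sqrt h$ and $\|(HE)_i\|_6^2\lesssim H_{ii}$. Since $\sum_iH_{ii}=K$, Hölder's inequality gives $\mathbb E|\mathrm{Rem}|^2\lesssim\omega^4h$.

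For the middle term, use $|G(o_k)|\le\|D\|$ and $\|D\|_6\lesssim\sqrt L$. Then Hölder's inequality and (A.14) give

$$\mathbb E|(o_k^\top E)G(o_k)|^2\le\|o_k^\top E\|_6^2\,\|D\|_6\,\|G(o_k)\|_2\lesssim\sqrt L\,(\sqrt h+\sqrt L\rho).$$

After multiplication by $\omega^2$, this is $L(\omega^2/\sqrt N+\omega^2\rho)\le\mathcal V(\omega)$. ∎

**Lemma A.3.** *Under Assumptions 4.1 and 4.4, let $Y$ and $V$ be given by (A.1) with $H$ and $b$ held fixed. Put*

$$w_i=\frac1{NP_{ii}},\qquad\kappa_{k,i}=\mathbb E[\epsilon_i^ke^{\mathrm i\omega W_i}],\qquad d_{k,i}=\frac{\mathrm i\omega\kappa_{k,i}}N+k\,w_i\kappa_{0,i}.$$

*For $k=0,1$, we have $\|d_k\|\lesssim\varrho\sqrt N/L$ and*

$$\mathbb ES_k=\frac1N\sum_i\kappa_{k,i}+d_k^\top b+O\big(\varrho\,(1+\|b\|^2)/L\big).$$

**Proof.** The bound on $d_k$ follows from $w_i\asymp1/L$ and $|\kappa_{k,i}|\lesssim\rho$.

Put $\Delta_i=\sum_{j\ne i}H_{ij}\epsilon_j$ and $U_i=\sum_{j\ne i}\Pi_{ij}\epsilon_j$. This pair is independent of $\epsilon_i$, and

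$$Y_i=\alpha_i+b_i+(1-H_{ii})\epsilon_i-\Delta_i,\qquad V_i=\Pi_{ii}\epsilon_i+b_i+U_i .$$

We have $H_{ii}\le1/2$ and $|\mathbb Ee^{-\mathrm i\omega\Delta_i}-1|\lesssim\omega^2H_{ii}$. By Assumption 4.4, the function $x\mapsto\mathbb E[\epsilon_i^ke^{\mathrm ix\epsilon_i}]$ and its derivative are $O(\rho(\omega))$ between $\omega/2$ and $\omega$. Hence $|\mathbb E[\epsilon_i^ke^{\mathrm i\omega Y_i}]|\lesssim\rho$, and

$$\mathbb E[\epsilon_i^ke^{\mathrm i\omega Y_i}]=e^{\mathrm i\omega b_i}\kappa_{k,i}+O(\varrho H_{ii})=(1+\mathrm i\omega b_i)\kappa_{k,i}+O\big(\varrho(H_{ii}+b_i^2)\big). \tag{A.15}$$

Averaging over $i$ proves the case $k=0$.

For $k=1$, we have $S_1=\sum_iw_iV_ie^{\mathrm i\omega Y_i}$, and we treat the three parts of $V_i$ in turn.

Since $w_i\Pi_{ii}=1/N-w_iH_{ii}$, (A.15) shows that the part $\Pi_{ii}\epsilon_i$ contributes

$$\frac1N\sum_i(1+\mathrm i\omega b_i)\kappa_{1,i}+O\big(\varrho(1+\|b\|^2)/L\big).$$

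By the first equality in (A.15), the part $b_i$ contributes

$$\sum_iw_ib_i\kappa_{0,i}+O\Big(\frac\varrho L\sum_i(b_i^2+|b_i|H_{ii})\Big),$$

and $\sum_i|b_i|H_{ii}\le K\|b\|$.

The part $U_i$ contributes at most $O(\rho/L)\sum_i|\mathbb E[U_ie^{-\mathrm i\omega\Delta_i}]|$ in absolute value. Let $\Sigma=\operatorname{diag}(\mathbb E\epsilon_i^2)$. Since $\mathbb E[|U_i|\Delta_i^2]\lesssim H_{ii}$,

$$\mathbb E[U_ie^{-\mathrm i\omega\Delta_i}]=-\mathrm i\omega\big\{(\Pi\Sigma H)_{ii}-\Sigma_{ii}\Pi_{ii}H_{ii}\big\}+O(\omega^2H_{ii}).$$

The sum $\sum_i|(\Pi\Sigma H)_{ii}|$ is at most the nuclear norm of $\Pi\Sigma H$, which is at most $K\|\Sigma\|$. This last part is therefore $O(\varrho/L)$, which completes the proof. ∎
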